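# What Independence Within a Solution Determines: A Sum Rule and Non-Universality for the Free Energy of Minimum Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The free energy of a noisy optimization problem can be bounded assuming only that the weights inside each feasible solution are independent. We ask what this assumption determines for the minimum bisection problem. At high temperature it determines the even part of the free energy: the free energies of minimum and maximum bisection always add up to their value for independent weights. Every limit is analytic there, but any finite list of its odd Taylor coefficients, from the third on, can be prescribed freely near zero. The effect persists at zero temperature. For every nondegenerate weight law with an exponential moment, we construct weights that are exactly independent on every cut and whose expected minimum bisection misses the Parisi value by order $n^{3/2}$, in either direction. Independence within every pair of solutions restores the usual high-temperature formula.

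**Keywords:** Free energy, Minimum bisection, Limited independence, Universality, Partition function zeros, Random matrices

## 1. Introduction

### 1.1. Free energy of noisy optimization problems

When the input of an optimization problem is noisy, a Gibbs distribution over solutions is a natural replacement for a single minimizer. Validating such a distribution leads to the expected logarithm of its partition function, the free energy. Buhmann et al. (2015) study this quantity for costs that are sums of identically distributed weights. Their hypothesis is unusual: the weights that belong to any one solution are independent, and nothing else is assumed about their joint law.

Under this hypothesis they prove a general upper bound and conjecture an exact formula. For minimum bisection they also prove a bound whose quadratic term is half as large and agrees with the conjecture, but this proof requires all weights to be independent. Does the dependence between solutions matter, given that no single solution can see it?

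### 1.2. Universality and limited independence

For independent weights, bisection is governed by the Sherrington–Kirkpatrick (SK) model. Its free energy is known at high temperature (Aizenman et al., 1987) and at all temperatures (Talagrand, 2006), and it depends on the weight law only through the variance (Carmona and Hu, 2006). The same ground state constant governs bisections of sparse random graphs of large degree (Dembo et al., 2017). Buhmann et al. (2018) compute the free energy of a sparse variant of bisection.

Among dependent weights, the closest results concern orthogonally invariant couplings. Their high-temperature free energy is an integral of the R-transform of the spectrum (Bhattacharya and Sen, 2016; see Fan et al., 2026, for recent progress). These results do not address exact independence on cuts. Alon and Nussboim (2008) study random graphs in which any $k$ edges are independent. Our hypothesis is of a different kind, since it covers some sets of $n^2/4$ edges and no triangle. To our knowledge, the free energies that it permits have not been investigated.

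## 2. Notation, Formal Setting and Contribution

### 2.1. Notation and setting

Let $n$ be even. Bisections of the complete graph are the vectors in $\mathcal C_n=\{c\in\{\pm1\}^n:\sum_ic_i=0\}$, and $m=|\mathcal C_n|$. For any sign vector $c$, let $\mathcal S_n(c)$ be the set of edges $ij$ with $c_i\ne c_j$. A bisection cuts $N=n^2/4$ edges and costs $R(c)=\sum_{ij\in\mathcal S_n(c)}W_{ij}$.

Every weight has the same fixed law $\nu$, with mean $\mu$ and variance $\sigma^2>0$. We assume that its moment generating function is finite on both sides of zero.

**Definition 1** *The weights are*

- *solution-independent if those on $\mathcal S_n(c)$ are mutually independent for each $c\in\mathcal C_n$;*
- *cut-independent if this holds for each $c\in\{\pm1\}^n$;*
- *two-solution-independent if those on $\mathcal S_n(c)\cup\mathcal S_n(c')$ are mutually independent for all $c,c'\in\mathcal C_n$.*

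The first condition is the hypothesis of Buhmann et al. (2015). Each condition implies the one before it. Indeed, any cut is covered by two bisections, obtained by enlarging its smaller side with two disjoint sets of vertices.

**Definition 2** *Put $X_{ij}=(W_{ij}-\mu)/(\sigma\sqrt n)$ and $H(c)=\sum_{i<j}X_{ij}c_ic_j$. The reduced free energy is*

$$f_n(t)=\frac1n\mathbb E\log z(t),\qquad z(t)=\frac1m\sum_{c\in\mathcal C_n}e^{tH(c)}. \tag{1}$$

We have

$$R(c)=\mu N+\tfrac12\sigma\sqrt n\,\big(H(\mathbf 1)-H(c)\big). \tag{2}$$

Hence the partition function $Z(\beta)=\sum_ce^{-\beta R(c)}$ satisfies

$$\mathbb E\log Z(\beta)+\beta\mu N=\log m+nf_n(t),\qquad t=\tfrac12\beta\sigma\sqrt n .$$

The scaling $\beta=\widehat\beta\sqrt{\log m/N}$ corresponds to $t\to\widehat\beta\sigma\sqrt{\log2}$. Negative $t$ describes maximum bisection.

In these units, Buhmann et al. (2015, Theorems 5 and 6) give the high-temperature upper bounds $t^2/2$ for solution-independent weights and $t^2/4$ for independent weights. Their Conjecture 7 predicts the limit $t^2/4$ for all solution-independent weights when $0\le t<2\sqrt{\log2}$. For independent weights this value is known to be correct precisely up to $t=1$ (Aizenman et al., 1987; Toninelli, 2002).

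**Goal.** We want to know which features of $f_n$ are shared by all solution-independent weights.

**Remark.** Throughout, $G$ is a GOE matrix, with density proportional to $e^{-n\operatorname{tr}G^2/4}$. We write $\tau=\frac1n\operatorname{tr}$ and $\chi(x)=\operatorname{artanh}x-x$. Standard facts on Gaussian and Wishart matrices and on asymptotic freeness are used freely (see Anderson et al., 2010).

### 2.2. Contribution

We show that the even part of the high-temperature free energy is universal (Theorem 4). This improves the general bound $t^2/2$ to the two-sided estimate $t^2/4+O(|t|^3)$. The cubic error cannot be removed (Theorem 6), so under its stated hypothesis the conjecture fails at arbitrarily high temperature. Two-solution independence repairs it there (Theorem 5). Finally, the optimal cost itself is not universal, whatever the weight law (Theorem 7).

## 3. Two Dependent Ensembles at a Glance

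### 3.1. Edge-disjoint triangles

Take uniform $\pm1$ weights, conditioned to have product $+1$ on each member of a family of edge-disjoint triangles. A cut contains at most two edges of a triangle, so these weights are cut-independent. However, $\mathbb E\tau(X^3)=O(n^{-1/2})$ for their matrix $X$. We will need a third moment of order one.

### 3.2. Reversing an invariant summand

Let $V$ be an orthogonally invariant random matrix, independent of $Y$. Conjugating $V$ by a diagonal sign matrix preserves its law and negates its entries on the corresponding cut. Therefore

$$Y+V\ \text{ and }\ Y-V\ \text{ have the same law on every cut.} \tag{3}$$

This suggests writing $G=Y+V$ with $V$ a Wishart matrix, and then reversing the sign of $V$. Cramér's theorem forbids such a decomposition. We show that it nevertheless holds up to a *nonnegative* remainder of vanishing mass. Leaving this remainder untouched keeps the law on each cut exact.

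**Lemma 3** *There are orthogonally invariant random symmetric matrices $B=B_n$, and events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$, such that:*

*(a) on every cut, the entries of $B$ are i.i.d. $\mathcal N(0,1/n)$;*

*(b) $\mathbb P(\|B\|\le6)\to1$, and $(\tau(B),\tau(B^2),\tau(B^3))\to(0,1,-1/500)$ in probability;*

*(c) for large $n$, all $|t|\le1$ and all $c\in\{\pm1\}^n$,*

$$\mathbb E\big[e^{tc^\top Bc/2};\,\mathcal E_n\big]\le2\exp\big(nt^2/4-n\chi(t/10)\big).$$

Appendix A contains the proof. The construction has two precursors in free probability. Cramér's theorem fails there (Bercovici and Voiculescu, 1995), and free commutators depend only on even cumulants (Nica and Speicher, 1998). Both facts concern limiting spectra, whereas (a) is an identity of laws at finite $n$.

## 4. The Universal Part of the Free Energy

### 4.1. A sum rule for minimum and maximum bisection

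**Theorem 4** *Let the weights be solution-independent and $r=3/10$, or cut-independent and $r=1/\sqrt2$. Then*

$$\lim_{n\to\infty}\big(f_n(t)+f_n(-t)\big)=\frac{t^2}2,\qquad -r<t<r. \tag{4}$$

*Moreover, every subsequence has a further subsequence along which*

$$f_n(t)\to\frac{t^2}4+g(t),\qquad |g(t)|\le\frac{|t|^3}{\pi r},\qquad -r<t<r, \tag{5}$$

*where $g$ is odd and holomorphic in the complex disc $|t|<r$.*

**Sketch of proof.** The product $z(t)z(-t)$ is an average of $e^{t(H(c)-H(c'))}$, and $H(c)-H(c')$ involves only the edges of one cut. A second moment bound therefore controls the product, even for complex $t$. The product then has few zeros, and so does each factor. Counting zeros by Jensen's formula and a second moment is an idea of Eldar and Mehraban (2018), applied to the SK model by Bencs et al. (2025). Appendix B gives the full argument.

### 4.2. Two solutions suffice at high temperature

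**Theorem 5** *If the weights are two-solution-independent, then $f_n(t)\to t^2/4$ for $|t|<1/\sqrt2$.*

The proof, in Appendix C, applies the same method to $z(t)^2z(-2t)$.

## 5. The Non-Universal Part of the Free Energy

### 5.1. Prescribing the odd coefficients

**Theorem 6** *Let $\nu$ be Gaussian. For any real $a_1,\dots,a_d$ with $\sum_ja_j^2\le1$, there are cut-independent weights such that*

$$\lim_{n\to\infty}f_n(t)=\frac{t^2}4+\sum_{j=1}^d\chi\Big(\frac{a_jt}{10}\Big),\qquad |t|<\frac1{\sqrt2}. \tag{6}$$

*For every $\ell$, the coefficients of $t^3,t^5,\dots,t^{2\ell+1}$ obtained in this way cover a neighborhood of the origin in $\mathbb R^\ell$.*

For $d=1$ and $a_1=1$, the limit exceeds $t^2/4$ throughout $(0,1/\sqrt2)$. It is not quadratic, so changing the constant in the conjectured formula does not help.

### 5.2. The optimal cost

Let

$$P_*=\lim_{n\to\infty}\frac1{2n}\mathbb E\max_{c\in\{\pm1\}^n}c^\top Gc\approx0.763$$

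be the Parisi constant. For independent weights, the expected minimum and maximum bisections are $\mu N\mp(P_*/2+o(1))\sigma n^{3/2}$.

**Theorem 7** *For every $\nu$ there are $\delta>0$ and cut-independent weights with law $\nu$ such that, for large $n$,*

$$\frac{\mathbb E\min_cR(c)-\mu N}{\sigma n^{3/2}}\ge-\frac{P_*}2+\delta,\qquad \frac{\mathbb E\max_cR(c)-\mu N}{\sigma n^{3/2}}\ge\frac{P_*}2+\delta. \tag{7}$$

*For a second such family, the two ratios are at most $-P_*/2-\delta$ and $P_*/2-\delta$. Given $t\in(0,1/\sqrt2)$, one can also arrange $\limsup f_n(t)<t^2/4$ for the first family and $\liminf f_n(t)>t^2/4$ for the second.*

In particular, a random graph can agree in law with $G(n,1/2)$ on every bipartite set of edges and still have a different bisection constant.

**Sketch of proof.** The spectrum of $\varepsilon B+\sqrt{1-\varepsilon^2}\,G$ lies below a concave function of a GOE spectrum. After we align the eigenvectors, Jensen's inequality lowers both extremes of $H/n$ by order $\varepsilon^3$. A randomized rounding converts the Gaussian marginal to $\nu$, with an error exponentially small in $\varepsilon^{-2}$. The details are in Appendix E.

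## 6. Discussion and Future Work

For bisection, independence within a solution fixes the even part of the high-temperature free energy and makes its linear term vanish. It fixes no other Taylor coefficient, and it does not fix the optimum.

We do not know the largest interval on which (4) always holds, the exact set of functions $g$ in (5), or the extreme values of the ratios in (7). It is also open whether two-solution independence forces the Parisi value at zero temperature.

## Appendix A. Proof of Lemma 3 (A Skewed Matrix with Gaussian Cuts)

We may assume that $n$ is large, taking $B=G$ otherwise. Put $\theta=1/10$ and $k=n/2$, and let $\gamma$ be the law of $G$. Let $\mathcal V$ be the law of

$$V=\frac\theta n\sum_{i=1}^n\mathbf g_i\mathbf g_i^\top,$$

where the $\mathbf g_i$ are independent standard Gaussian vectors. Then $V\succeq0$, and $\|V\|\to4\theta$ in probability.

**Step 1: a signed decomposition.** Define the real polynomial

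$$p(Y)=\mathbb E\det\big(I-\theta(Y+\mathrm iG)\big)^k.$$

On polynomials, averaging over $G$ inverts averaging over $\mathrm iG$, so $\mathbb Ep(M+G)=\det(I-\theta M)^k$. Shifting the Gaussian gives, for symmetric $M$,

$$\int e^{\frac n2\operatorname{tr}MY}p(Y)\,\gamma(dY)=e^{\frac n4\operatorname{tr}M^2}\det(I-\theta M)^k.$$

For small $M$ we also have $\mathbb Ee^{\frac n2\operatorname{tr}MV}=\det(I-\theta M)^{-k}$. Uniqueness of Laplace transforms yields the identity of signed measures

$$\gamma=(p\gamma)*\mathcal V. \tag{8}$$

**Step 2: $p(Y)>0$ whenever $Y\preceq4I$.** We use a special case of Desrosiers (2009, Proposition 7), rescaled. If the symmetric matrix $K$ has eigenvalues $a_1,\dots,a_n$, then

$$\mathbb E\det(K\pm\mathrm iG)^k=\mathbb E\prod_{l=1}^kQ(h_l),\qquad Q(h)=\prod_{j=1}^n(a_j-h). \tag{9}$$

Here $h_1>\dots>h_k$ have density proportional to $\prod_{l<l'}(h_l-h_{l'})^4e^{-n\sum_lh_l^2/2}$. They are the eigenvalues of a Gaussian symplectic matrix, and $h_1\to2$ in probability because $k=n/2$.

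Take $K=10I-Y$, so that all $a_j\ge6$ and (9) equals $\theta^{-nk}p(Y)$. The function $\widetilde Q(h)=Q(\min(h,3))$ is positive and nonincreasing. Since $|1-x|\le e^{x^2}$ for $x\ge0$, we have for $h>3$

$$\frac{|Q(h)|}{Q(3)}=\prod_j\Big|1-\frac{h-3}{a_j-3}\Big|\le e^{n(h-3)^2/9}.$$

With $D=\big(\sum_l(h_l-3)_+^2\big)^{1/2}$, it follows that

$$\prod_lQ(h_l)\ge\varphi\prod_l\widetilde Q(h_l),\qquad \varphi=\mathbb 1_{\{D=0\}}-\mathbb 1_{\{D>0\}}e^{nD^2/9}.$$

By the Hoffman–Wielandt inequality, $\sqrt nD$ is a 1-Lipschitz function of a standard Gaussian vector. Its median is zero, because $\mathbb P(D>0)\to0$. Hence $\mathbb P(\sqrt nD>x)\le e^{-x^2/2}$ and $\mathbb Ee^{2nD^2/9}\le9/5$. By Cauchy–Schwarz, $\mathbb E\varphi\to1$.

The density of $(h_l)$ is log-supermodular: the ordered chamber is a sublattice, and the mixed second derivatives of the log-density are positive. By the FKG inequality for such densities (Karlin and Rinott, 1980), nonincreasing functions are nonnegatively correlated. Both $\varphi$ and $\prod_l\widetilde Q(h_l)$ are nonincreasing, so

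$$\mathbb E\prod_lQ(h_l)\ge\mathbb E\varphi\cdot\mathbb E\prod_l\widetilde Q(h_l)>0.$$

As $\varphi$ does not depend on $Y$, this holds for all $Y\preceq4I$ once $n$ is large.

**Step 3: the construction.** Let $\rho$ be the restriction of $p\gamma$ to $\{Y\preceq3I\}$, and $\omega$ the restriction of $\mathcal V$ to $\{V\preceq I\}$. Both are positive measures. For a Borel set $F\subseteq\{X\preceq4I\}$, (8) reads

$$\gamma(F)=\iint\mathbb 1_F(Y+V)\,p(Y)\,\gamma(dY)\,\mathcal V(dV).$$

Since $V\succeq0$, only matrices $Y\preceq4I$ contribute, and the integrand is nonnegative. Restricting the domain gives $\gamma(F)\ge(\rho*\omega)(F)$. The measure $\rho*\omega$ is carried by $\{X\preceq4I\}$, so

$$\rho*\omega\le\gamma. \tag{10}$$

For $F=\{X\preceq3I\}$, the same formula shows that the mass of $\rho$ is at least $\gamma(F)\to1$. The mass of $\omega$ also tends to one. By (10), so does that of $\rho*\omega$.

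Let $\check\omega$ be the image of $\omega$ under $V\mapsto-V$. Define $B$ as $2\theta I$ plus a sample from the probability measure

$$\rho*\check\omega+(\gamma-\rho*\omega),$$

and let $\mathcal E_n$ be the event that the first component is used. All these measures are orthogonally invariant. By (3), $\rho*\check\omega$ and $\rho*\omega$ have the same marginal on every cut. This proves (a).

**Step 4: moments.** Conditionally on $\mathcal E_n$, we have $B=Y_0-V_0$, where $Y_0=Y+\theta I$ and $V_0=V-\theta I$ are independent and invariant. By (10), $Y_0+V_0$ is within $o(1)$ of $G$ in total variation. Thus $\|Y\|\le4$ and $\|B\|\le6$ with high probability.

The following limits hold in probability. The Marchenko–Pastur law gives $\tau(V_0)\to0$ and $\tau(V_0^3)\to\theta^3$. Independence and invariance then give $\tau(Y_0V_0)\to0$ and $\tau(Y_0^2V_0)\to0$. Comparing with $Y_0+V_0$, we get $\tau(B)\to0$, $\tau(B^2)\to1$ and

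$$\tau(B^3)=\tau\big((Y_0+V_0)^3\big)-6\tau(Y_0^2V_0)-2\tau(V_0^3)\to-2\theta^3.$$

This proves (b).

For (c), write $\widehat\rho(t)=\int e^{tc^\top Yc/2}\rho(dY)$, and define $\widehat\omega$ likewise. Tilting $\mathcal V$ by $e^{tc^\top Vc/2}$ leaves the $\mathbf g_i$ i.i.d. Gaussian, with covariance at most $\frac{10}9I$. So $V\preceq I$ still holds with high probability, uniformly in $|t|\le1$ and $c$. Hence

$$\tfrac12(1-\theta t)^{-k}\le\widehat\omega(t)\le(1-\theta t)^{-k}.$$

By (10), $\widehat\rho(t)\widehat\omega(t)\le e^{nt^2/4}$. The expectation in (c) is therefore

$$e^{n\theta t}\,\widehat\rho(t)\,\widehat\omega(-t)\le2e^{nt^2/4+n\theta t}\Big(\frac{1-\theta t}{1+\theta t}\Big)^{n/2}=2e^{nt^2/4-n\chi(\theta t)}.\qquad\square$$

## Appendix B. Proof of Theorem 4 (Sum Rule and Analyticity)

We first record some estimates. If the weights on an edge set $F$ are independent and the $\zeta_e$ are bounded complex numbers, Taylor expansion of the log-moment generating function gives

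$$\mathbb E\exp\sum_{e\in F}\zeta_eX_e=\exp\Big(\frac1{2n}\sum_{e\in F}\zeta_e^2+O(\sqrt n)\Big). \tag{11}$$

Each edge is cut by a fraction $n/(2n-2)$ of the bisections. A sum over all edges is thus $2-2/n$ times the average of its restrictions to the sets $\mathcal S_n(c)$. For solution-independent weights, Jensen's inequality and (11) give

$$\mathbb Ee^{xH(c)}\le e^{nx^2/2+O(\sqrt n)} \tag{12}$$

for bounded real $x$ and every sign vector $c$. Consequently $L=\max_{c\in\{\pm1\}^n}|H(c)|$ satisfies $\mathbb Ee^L\le e^{2n}$ for large $n$. In particular,

$$\mathbb EL\le2n,\quad\text{and }L/n\text{ is uniformly integrable.} \tag{13}$$

Finally, a sum $O$ of $k$ independent uniform signs satisfies

$$\mathbb Ee^{xO}\le e^{kx^2/2},\qquad \mathbb Ee^{\lambda O^2/2}\le(1-k\lambda)^{-1/2}\quad(0\le k\lambda<1). \tag{14}$$

**Step 1: reduction to one cut.** Draw $c,c'$ independently and uniformly from $\mathcal C_n$. Put

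$$A=\{i:c_i=c'_i\},\qquad q=\langle c,c'\rangle/n,\qquad v=4|A||A^c|/n=n(1-q^2).$$

Given $A$, the vector $c$ is uniform among those balanced on both $A$ and $A^c$. In particular, both sets have even size. Moreover,

$$H(c)-H(c')=S_A(c):=2\sum_{i\in A,\,j\notin A}X_{ij}c_ic_j .$$

For complex $t$, let $M_A(t)$ be the average of $e^{tS_A(c)-t^2v/2}$ over $c$ given $A$. Then

$$z(t)z(-t)=e^{nt^2/2}\,\mathbb E_A\big[e^{-nt^2q^2/2}M_A(t)\big]. \tag{15}$$

Fix $s<r$. We claim that, uniformly in $A$ and $|t|\le s$,

$$\mathbb E|M_A(t)|\le e^{O(\sqrt n)}. \tag{16}$$

Suppose first that the weights on the cut of $A$ are independent. Let $d$ be an independent copy of $c$ given $A$, and put $O_1=\sum_{i\in A}c_id_i$ and $O_2=\sum_{i\notin A}c_id_i$. By (11),

$$\mathbb E|M_A(t)|^2\le e^{O(\sqrt n)}\,\mathbb E_{c,d}\exp\big(4|t|^2O_1O_2/n\big).$$

Dropping the two balance conditions on $d$ costs a factor of at most $(n+1)^2$. After that, (14) bounds the last expectation by $(1-4|t|^4)^{-1/2}$. So $\mathbb E|M_A(t)|^2\le e^{O(\sqrt n)}$ on compact subsets of $|t|<1/\sqrt2$. This proves (16) for cut-independent weights.

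For solution-independent weights, expand $M_A(t)=\sum_jb_jt^j$. The coefficient $b_j$ is a real polynomial of degree at most $j$ in the weights on the cut. Any $n/2$ edges of a cut have at most $n/2$ endpoints on each side, so they lie in the cut of a bisection. For $j\le n/4$, the moment $\mathbb Eb_j^2$ is therefore the same as for independent weights. Cauchy's formula on $|t|=1/2$ gives

$$\mathbb E|b_j|\le2^je^{O(\sqrt n)},\qquad j\le n/4 .$$

For the other coefficients, split the larger side of the cut into two equal halves. This writes $S_A(c)$ as two sums, each supported in a bisection and of variance $v/2$. Cauchy–Schwarz and (11) give $\mathbb Ee^{xS_A(c)}\le e^{x^2v+O(\sqrt n)}$, whence $\mathbb E|M_A(t)|\le e^{n|t|^2/2+O(\sqrt n)}$. Cauchy's formula now gives

$$\mathbb E|b_j|\le2^je^{n/8+O(\sqrt n)}\le(2\sqrt e)^je^{O(\sqrt n)},\qquad j>n/4 .$$

Since $3/10<1/(2\sqrt e)$, summing the series proves (16).

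By (14), $\mathbb E_Ae^{n|t|^2q^2/2}\le(n+1)(1-|t|^2)^{-1/2}$. Put $u_n(t)=\frac1n\mathbb E\log|z(t)|$. From (12), (15), (16) and Jensen's inequality we obtain, uniformly in $|t|\le s$,

$$u_n(t)\le\tfrac12(\operatorname{Re}t)^2+o(1),\qquad u_n(t)+u_n(-t)\le\tfrac12\operatorname{Re}(t^2)+o(1). \tag{17}$$

**Step 2: the zeros are negligible.** The function $z$ is entire, $z(0)=1$, and $\log|z(t)|\le|t|L$. The mean of $\log|z|$ on $|t|=s$ is nonnegative, so $\log|z|$ is jointly integrable over this circle and the weights. Averaging the Poisson–Jensen formula gives, for $|t|<s$,

$$u_n=h_n-p_n,\qquad p_n(t)=\frac1n\mathbb E\sum_{z(\zeta)=0,\ |\zeta|<s}\Gamma(t,\zeta)\ge0 .$$

Here $h_n$ is the Poisson integral of $u_n$, $\Gamma$ is the Green function of the disc, and zeros are counted with multiplicity.

The second inequality in (17) passes from the circle to $h_n$, because $\operatorname{Re}(t^2)$ is harmonic. Since $u_n(0)=0$, we get

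$$0\le p_n(0)=h_n(0)\le o(1).$$

On any diameter $J$ of a smaller concentric disc, $\int_J\Gamma(t,\zeta)\,|dt|\le C\,\Gamma(0,\zeta)$ for all $\zeta$. For $\zeta$ near the outer circle this is Harnack's inequality. For the remaining $\zeta$, the left side is bounded and $\Gamma(0,\zeta)$ is bounded below. Hence $p_n\to0$ in $L^1(J)$.

**Step 3: the limit.** The $h_n$ are uniformly bounded above and $h_n(0)\to0$. Along a subsequence they converge locally uniformly to a harmonic function $h$, and then $u_n\to h$ in $L^1(J)$ for every $J$. On the real axis $u_n=f_n$ is convex, so the convergence there is locally uniform. A diagonal argument lets $s\uparrow r$.

Write $h=\operatorname{Re}(t^2/4+g)$ with $g$ holomorphic and $g(0)=0$. Since $h(\bar t)=h(t)$, the function $g$ is real on the real axis. In the limit, (17) becomes

$$\operatorname{Re}g(t)\le|t|^2/4,\qquad \operatorname{Re}\big(g(t)+g(-t)\big)\le0 .$$

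The second inequality is an equality at zero, so $g$ is odd by the maximum principle. The first then gives $|\operatorname{Re}g(t)|\le|t|^2/4$, and hence $g(t)=O(t^3)$.

The function $\tan(\pi g/r^2)$ maps the disc into the unit disc and vanishes to third order at zero. For real $t$, Schwarz's lemma gives

$$|g(t)|\le\frac{r^2}\pi\arctan\frac{|t|^3}{r^3}\le\frac{|t|^3}{\pi r}.$$

This proves (5). Every subsequential limit satisfies (4), so the whole sequence does. □

## Appendix C. Proof of Theorem 5 (Two-Solution Independence)

The weights are cut-independent, so it suffices to show that $g=0$ in (5).

Draw $c^1,c^2,c^3$ independently and uniformly from $\mathcal C_n$, and put $q_{ab}=\langle c^a,c^b\rangle/n$. The signs $y_i=c^1_ic^2_i$ and $y'_i=c^1_ic^3_i$ divide the vertices into four classes. We have

$$S:=H(c^1)+H(c^2)-2H(c^3)=\sum_{i<j}\lambda_{ij}X_{ij}c^1_ic^1_j,\qquad \lambda_{ij}=1+y_iy_j-2y'_iy'_j .$$

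The coefficient $\lambda_{ij}$ depends only on the classes of $i$ and $j$, vanishes within a class, and satisfies $|\lambda_{ij}|\le4$. Put

$$v=\frac1n\sum_{i<j}\lambda_{ij}^2=n\big(3+q_{12}^2-2q_{13}^2-2q_{23}^2\big),$$

and let $M(t)$ be the average of $e^{tS-t^2v/2}$ over $c^1$ given $(y,y')$. Then

$$z(t)^2z(-2t)=e^{3nt^2/2}\,\mathbb E_{y,y'}\big[e^{t^2(v-3n)/2}M(t)\big]. \tag{18}$$

Given $(y,y')$, the vector $c^1$ is uniform among those whose four class sums have the form $(x,-x,-x,x)$. All class sizes have the same parity, so $x=0$ or $x=1$ is feasible. This set therefore contains at least a fraction $(n+1)^{-4}$ of all sign vectors.

For independent weights, the second moment calculation of Appendix B now gives, on $|t|=1/10$,

$$\mathbb E|M(t)|^2\le e^{O(\sqrt n)}\,\mathbb E\exp\Big(\frac{24|t|^2}n\sum_{a=1}^4O_a^2\Big)\le e^{O(\sqrt n)} .$$

Here the $O_a$ are independent sums of uniform signs over the classes, and we used (14).

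Any set of at most $n/4$ edges between classes has at most $\lfloor n/4\rfloor$ endpoints in each class. These four sets of endpoints extend to a partition with sizes $\lfloor n/4\rfloor,\lceil n/4\rceil,\lceil n/4\rceil,\lfloor n/4\rfloor$, which is induced by two bisections. Hence the Taylor coefficients of $M$ of degree at most $n/8$ have the same second moments as for independent weights.

For the remaining coefficients, Hölder's inequality and (12) give $\mathbb E|M(t)|\le e^{Cn}$ on $|t|=1/10$. By Cauchy's formula, for every $j$ the $j$-th coefficient has mean modulus at most $(10e^{8C})^je^{O(\sqrt n)}$. So $\mathbb E|M(t)|\le e^{O(\sqrt n)}$ in a fixed small disc.

By Hölder's inequality and (14), $\mathbb E_{y,y'}e^{|t|^2|v-3n|/2}$ is polynomially bounded for small $t$. Thus (18) gives, near zero,

$$2u_n(t)+u_n(-2t)\le\tfrac32\operatorname{Re}(t^2)+o(1).$$

Passing to the limit along diameters yields $\operatorname{Re}(2g(t)-g(2t))\le0$. By the maximum principle $g(2t)=2g(t)$, so $g$ is linear. Since $g(t)=O(t^3)$, it vanishes. □

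## Appendix D. Proof of Theorem 6 (Odd Coefficients)

Let $B_1,\dots,B_d$ be independent copies of $B$, independent of $G$. Take the $X_{ij}$ to be the off-diagonal entries of

$$K=\Big(1-\sum_ja_j^2\Big)^{1/2}G-\sum_ja_jB_j .$$

They are Gaussian and cut-independent by Lemma 3(a). Denote the right side of (6) by $\psi(t)$, and let $\mathcal E$ be the intersection of the $d$ events $\mathcal E_n$. Lemma 3(c) gives

$$\mathbb E\Big[\frac1m\sum_ce^{tc^\top Kc/2};\,\mathcal E\Big]\le2^de^{n\psi(t)} .$$

We have $2H(c)=c^\top Kc-\operatorname{tr}K$, and $\tau(K)\to0$ in probability. By Markov's inequality, $\frac1n\log z(t)\le\psi(t)+o(1)$ with high probability. By (13),

$$\limsup f_n(t)\le\psi(t),\qquad -1\le t\le1 .$$

Since $\psi(t)+\psi(-t)=t^2/2$, the sum rule (4) turns the upper bound at $-t$ into the matching lower bound at $t$. This proves (6).

The coefficient of $t^{2l+1}$ is a nonzero multiple of $\sum_ja_j^{2l+1}$. Take $d=2\ell$ and $a=(b_1,\dots,b_\ell,-b_1,\dots,-b_\ell)$, with small, distinct, positive $b_j$. The power sums for $l=1,\dots,\ell$ vanish at this point. Their Jacobian in the first $\ell$ variables is $\big((2l+1)b_j^{2l}\big)_{l,j}$, which is invertible by the Vandermonde formula. The inverse function theorem completes the proof. □

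## Appendix E. Proof of Theorem 7 (Optimal Cost)

Put $\kappa=-1/500$ and $X_\varepsilon=\varepsilon B+\sqrt{1-\varepsilon^2}\,G$, with $B$ and $G$ independent.

**Lemma 8** *There are constants $C,\varepsilon_0>0$ with the following property. Set*

$$T_\varepsilon(x)=x+\tfrac\kappa3\varepsilon^3(x^2-1)+C\varepsilon^4 .$$

*For $0<\varepsilon\le\varepsilon_0$, the matrix $X_\varepsilon$ can be coupled with a GOE matrix $G'$ so that $X_\varepsilon\preceq T_\varepsilon(G')+o(1)I$ with high probability.*

**Proof.** Both ensembles are orthogonally invariant, so we can give them the same Haar eigenvectors. It then suffices to compare their ordered eigenvalues. By Lemma 3(b) and a subsequence argument, we may treat $B$ as deterministic, with $\|B\|\le6$ and a limiting spectral law whose first three moments are $0,1,\kappa$.

*The bulk.* Let $\kappa_j$ be the free cumulants of this law. Then $\kappa_3=\kappa$ and $|\kappa_j|\le C_0^j$ for an absolute constant $C_0$. By asymptotic freeness, the limiting spectral law $\pi_\varepsilon$ of $X_\varepsilon$ has free cumulants $0,1,\kappa_3\varepsilon^3,\kappa_4\varepsilon^4,\dots$.

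Its Cauchy transform $\xi=\int(\zeta-y)^{-1}\pi_\varepsilon(dy)$ satisfies $|\xi|\le(1-\varepsilon^2)^{-1/2}\le2$ (Biane, 1997). In particular, $\pi_\varepsilon$ has no atoms. For small $\varepsilon$,

$$\zeta=\frac1\xi+\xi+\sum_{j\ge3}\kappa_j\varepsilon^j\xi^{j-1}. \tag{19}$$

This holds near infinity by the definition of free cumulants, and on the whole upper half-plane by analytic continuation.

Let $U(\varepsilon,\zeta)=\int\log(\zeta-y)\,\pi_\varepsilon(dy)$. Integrating $\partial_\zeta U=\xi$ near infinity gives

$$U=\zeta\xi-1-\log\xi-\frac{\xi^2}2-\sum_{j\ge3}\frac{\kappa_j\varepsilon^j\xi^j}j .$$

By (19) this expression is stationary in $\xi$, so $\partial_\varepsilon U=-\sum_{j\ge3}\kappa_j\varepsilon^{j-1}\xi^j$. Integrated in $\varepsilon$, this identity also extends to the upper half-plane. Fix $|x|\le2$ and a small $\eta>0$. Along $\zeta=T_\varepsilon(x)+\mathrm i\eta$ we obtain

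$$\frac d{d\varepsilon}\operatorname{Im}U=\operatorname{Im}\xi\cdot\Big[\kappa\varepsilon^2(x^2-1)+4C\varepsilon^3-\kappa\varepsilon^2\big(4(\operatorname{Re}\xi)^2-|\xi|^2\big)+O(\varepsilon^3)\Big]. \tag{20}$$

Here we used $|\operatorname{Im}\xi^j|\le j2^{j-1}|\operatorname{Im}\xi|$. We require $C\varepsilon_0\le1$, which makes all implied constants independent of $C$.

If $|\operatorname{Im}\xi|\le\sqrt\eta$, then (20) is $O(\sqrt\eta)$. Otherwise, the imaginary and real parts of (19) give

$$|\xi|^2=1+O(\varepsilon^3+\sqrt\eta),\qquad 2\operatorname{Re}\xi=x+O(\varepsilon^3+\sqrt\eta).$$

For large $C$, the bracket in (20) is then at least $-O(\sqrt\eta)$. As $\operatorname{Im}\xi<0$, the derivative is at most $O(\sqrt\eta)$ in both cases.

As $\eta\to0$, the quantity $\operatorname{Im}U(\varepsilon,y+\mathrm i\eta)$ tends to $\pi$ times the mass of $\pi_\varepsilon$ to the right of $y$. Integrating in $\varepsilon$ therefore gives

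$$\pi_\varepsilon\big((T_\varepsilon(x),\infty)\big)\le\pi_0\big((x,\infty)\big),\qquad |x|\le2, \tag{21}$$

where $\pi_0$ is the semicircle law.

*The top eigenvalue.* On the unit sphere, the increments of $u^\top Gu$ have no larger variance than those of $2\langle\mathbf g,u\rangle/\sqrt n$, with $\mathbf g$ standard Gaussian. The Sudakov–Fernique inequality and completion of the square give

$$\begin{aligned}\mathbb E\lambda_{\max}(X_\varepsilon)&\le1+\mathbb E\max_{u\in\mathbb R^n}\Big[2\sqrt{\tfrac{1-\varepsilon^2}n}\,\langle\mathbf g,u\rangle-u^\top(I-\varepsilon B)u\Big]\\&=1+(1-\varepsilon^2)\,\tau\big((I-\varepsilon B)^{-1}\big)=2+\kappa\varepsilon^3+O(\varepsilon^4)+o(1).\end{aligned}$$

For large $C$ this is at most $T_\varepsilon(2)+o(1)$. Gaussian concentration gives the same bound with high probability.

The ordered eigenvalues of $G'$ converge uniformly to the semicircle quantiles, and $T_\varepsilon$ is increasing on $[-3,3]$. Together with (21) and the bound on the top eigenvalue, this yields $\lambda_i(X_\varepsilon)\le T_\varepsilon(\lambda_i(G'))+o(1)$ for all $i$ simultaneously. □

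**Gaussian weights.** Take the $X_{ij}$ from $X_\varepsilon$. Since $\kappa<0$, the function $T_\varepsilon$ is concave. Lemma 8, Jensen's inequality and $\tau(X_\varepsilon)\to0$ show that, with high probability,

$$\frac{H(c)}n\le\frac12T_\varepsilon\Big(\frac{c^\top G'c}n\Big)+o(1)\qquad\text{for all }c\in\mathcal C_n .$$

The maximum and minimum of $c^\top G'c/n$ over $\mathcal C_n$ tend to $\pm2P_*$ in probability. Indeed, the unconstrained optima concentrate. By sign symmetry an optimizer is uniformly distributed, so it can be balanced with $o(n)$ flips, which changes $c^\top G'c$ by $o(n)$. By (13),

$$\limsup\frac{\mathbb E\max_cH}n\le P_*-\Delta,\qquad \limsup\frac{\mathbb E\min_cH}n\le-P_*-\Delta, \tag{22}$$

where

$$\Delta=\frac{4P_*^2-1}{3000}\,\varepsilon^3-\frac C2\,\varepsilon^4 .$$

Since $P_*>1/2$ (Aizenman et al., 1987), $\Delta$ is positive and of order $\varepsilon^3$ for small $\varepsilon$. Appendix D with $a_1=-\varepsilon$ also gives

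$$f_n(t)\to t^2/4-\chi(\varepsilon t/10),\qquad |t|<1/\sqrt2 . \tag{23}$$

**General weights.** Let $\bar\nu$ be the law of $(W-\mu)/\sigma$. Choose a bounded function $\phi$ with $\int\phi\,d\bar\nu=0$ and $\int w\phi(w)\,\bar\nu(dw)=1$. A suitable multiple of the centered sign function will do. Put

$$y_{ij}=\varepsilon\sqrt n\,B_{ij},\qquad b_{ij}=y_{ij}\mathbb 1_{\{|y_{ij}|\le1/\|\phi\|_\infty\}},\qquad s^2=\mathbb E(y_{ij}-b_{ij})^2 .$$

As $y_{ij}\sim\mathcal N(0,\varepsilon^2)$, we have $s=O(e^{-c_\nu/\varepsilon^2})$ for some $c_\nu>0$.

Given $B$, draw the $w_{ij}$ independently from the probability measures $(1+b_{ij}\phi)\bar\nu$, and set $W_{ij}=\mu+\sigma w_{ij}$. Because $\mathbb Eb_{ij}=0$, each weight has law $\nu$. The weights are cut-independent by Lemma 3(a).

Given $B$, the variable $w_{ij}$ has mean $b_{ij}$ and a uniformly bounded third absolute moment. Its variance $v_{ij}$ is a fixed bounded function of $b_{ij}$, with mean $\bar v=1-\varepsilon^2+s^2$. For fixed real $t$ we make three replacements.

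1. Replace $w_{ij}$ by $b_{ij}+\sqrt{nv_{ij}}\,G_{ij}$, one edge at a time. The first two conditional moments match, and the third derivative of $\log z$ in $w_{ij}$ is $O(n^{-3/2})$. So $f_n(t)$ changes by $O(n^{-1/2})$. This is Lindeberg's argument.

2. Replace $v_{ij}$ by $\bar v$, interpolating the variances linearly. By Gaussian integration by parts, $\mathbb E\log z$ changes by at most
$$\frac{t^2}n\,\mathbb E\max_{x\in\{\pm1\}^n}\Big|\sum_{i<j}(v_{ij}-\bar v)x_ix_j\Big| .$$
The array $(v_{ij})$ is cut-independent, so this is $O(\sqrt n)$ by (13). Again $f_n(t)$ changes by $O(n^{-1/2})$.

3. Replace $b_{ij}$ by $y_{ij}$, and $\sqrt{\bar v}$ by $\sqrt{1-\varepsilon^2}$. Each change adds a centered cut-independent array with standard deviation at most $s$. By (13), $f_n(t)$ changes by at most $4|t|s$ in total.

The resulting weights are those of $X_\varepsilon$. The two reduced free energies thus differ by at most $4|t|s+o(1)$.

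For $t>0$, the ratio $f_n(t)/t$ is within $(\log2)/t$ of $\mathbb E\max_cH/n$, and likewise for $t<0$ and the minimum. Letting $n\to\infty$ and then $|t|\to\infty$ shows that (22) holds for the new weights with $\Delta-4s$ in place of $\Delta$. This quantity is positive for small $\varepsilon$, and (2) gives (7).

For a given $t\in(0,1/\sqrt2)$ and small $\varepsilon$, we also have $4ts<\chi(\varepsilon t/10)$. So (23) gives $\limsup f_n(t)<t^2/4$.

For the second family, replace $y_{ij}$ by $-y_{ij}$. The comparison matrix then has the law of $-X_\varepsilon$, which reverses all three deviations. □
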